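# BOUNDARY CONTROL SYSTEMS WITH SUMMABLE CONTROLLERS AND THE GEOMETRY OF THE STATE SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbu's condition $\|AS(\cdot)B\|\in L^1$ ensures that a boundary control system has a solution, at almost every time, for each summable controller. On a superreflexive state space we weaken it to $\int_0^T t^{s-1}\|AS(t)B\|^s dt<\infty$, with some $s>1$ depending on the space and the semigroup. On $L^2(0,1;F)$ with $F$ not superreflexive, no nonintegrable, nonincreasing, doubling majorant suffices. We also show, with no condition on $AS(t)B$, that if the state space has cotype $q$ and every continuous controller has a solution, then $L^p$ controllers have $L^p$ solutions for $q<p<\infty$.

**1. INTRODUCTION.** In [6] Barbu proved a maximum principle for convex problems governed by boundary control systems in the sense of Fattorini [9]. Up to a continuous term, the response of such a system to a controller $u$ is

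$$y(t)=-A\int_0^t S(t-\theta)Bu(\theta)\,d\theta ,\tag{1.1}$$

where $A$ generates a semigroup $S$ on a Banach space $E$ and $B$ is bounded. The integral need not belong to $D(A)$. To ensure that it does, for almost every $t$ and every summable $u$, Barbu assumed that $\|AS(t)B\|\le\gamma(t)$ with $\gamma\in L^1(0,T)$. He did not assume that $S$ is analytic.

We ask whether the integrability of $\gamma$ is really needed, and which controllers remain available when the assumption is dropped. Both answers depend on the geometry of $E$.

The first is governed by smoothness (Theorems 1 and 2 below). In a reflexive space the bound $\|AS(t)B\|\le C/t$ is necessary. In a superreflexive space the condition $\int_0^T t^{s-1}\gamma^s dt<\infty$ is sufficient for some $s>1$. For contraction semigroups on an $s$-smooth space that same $s$ may be used, and on $\ell^s$ the condition is sharp among nonincreasing doubling majorants. Among these majorants, Barbu's condition is sharp on $L^2(0,1;F)$ exactly when $F$ is not superreflexive.

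The second is governed by cotype (Theorem 3). If $E$ has cotype $q$, existence of solutions for continuous controllers already forces (1.1) to be bounded on $L^p$ for $q<p<\infty$. On $L^2(0,1;F)$ the threshold cannot be lowered below the cotype index of $F$.

For analytic semigroups these questions belong to the theory of maximal regularity. The kernel of (1.1) then satisfies Hörmander's condition, so boundedness on one $L^p$ gives boundedness for $1<p<\infty$ and weak type $(1,1)$ (see [12], Chapters 11 and 17). The closest earlier work is that of Arora and Mironchenko [1]. They study the $L^p$-boundedness of (1.1) and prove its independence of $p\in(1,\infty)$ for analytic semigroups. Our kernels have no such regularity. The theory of singular estimates (see [14]) allows nonanalytic semigroups, but keeps an integrable bound $t^{-\alpha}$, $\alpha<1$. For self-improvement of admissibility, where the state must exist at every time, see [2] and [18]. The sources of our methods are indicated in the proofs.

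We shall use the following notations and facts.

1° All spaces are complex. The norm of $L^p$ is $\|\cdot\|_p$, the measure of a set $G$ is $|G|$, and its characteristic function is $\chi_G$. Step functions are finite sums $\sum v_k\chi_{I_k}$ with intervals $I_k$. The Rademacher functions on $(0,1)$ are denoted by $\varepsilon_k$.

2° A space $F$ is superreflexive if it has an equivalent uniformly convex norm. For that norm the $F$-valued $L^2$ spaces are uniformly convex. If $F$ is not superreflexive, neither is $F^*$. By the theorems of James and Enflo there is then $\delta>0$ such that, for every $n$, some dyadic martingale $\mu_0,\dots,\mu_n$ with values in the unit ball of $F^*$ satisfies $\|\mu_k-\mu_{k-1}\|\ge\delta$ everywhere (see [17]).

3° For $1<s\le2$, $F$ is $s$-smooth if its modulus of smoothness is $O(t^s)$. Then $F$ is reflexive and, with $s'=s/(s-1)$ and some $c>0$,

$$\Big\|\frac{a+b}2\Big\|^{s'}+c\|a-b\|^{s'}\le\frac{\|a\|^{s'}+\|b\|^{s'}}2\qquad\text{for }a,b\in F^*\tag{1.2}$$

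(see [17]). For $1<r<\infty$ the space $L^r$ is $\min(r,2)$-smooth.

4° $F$ has cotype $q\in[2,\infty)$ if $\sum\|x_k\|^q\le C\|\sum\varepsilon_kx_k\|_q^q$ for all finite families. Let $q_F\in[2,\infty]$ be the infimum of these $q$. The space $L^2(0,1;F)$ has the same index. If $F\neq\{0\}$, then for every $n$ there are unit vectors $x_1,\dots,x_n$ with

$$\Big\|\sum\varepsilon_kx_k\Big\|_2\le 2n^{1/q_F}.\tag{1.3}$$

For $q_F=2$ take them equal. For $q_F>2$ this follows from the Maurey–Pisier theorem [16] that $F$ contains almost isometric copies of $\ell_n^{q_F}$.

**2. BOUNDARY CONTROL SYSTEMS.** Let $E,U,X$ be Banach spaces, and consider the system

$$y'=\sigma y,\qquad \tau y=B_2u\quad\text{on }[0,T],\qquad y(0)=0 .\tag{2.1}$$

Initial data and distributed controls only add a continuous function to $y$, so we omit them. Assumptions I–III of [6] are in force throughout:

- $\sigma$ is closed and densely defined in $E$, $\tau:D(\sigma)\to X$ is continuous for the graph norm, and $B_2\in L(U,X)$;
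- the restriction $A$ of $\sigma$ to $\ker\tau$ generates a strongly continuous semigroup, with $\|S(t)\|\le Me^{\omega t}$;
- there is $B\in L(U,E)$ with $\sigma B\in L(U,E)$, $\tau B=B_2$ and $\|Bv\|\le C\|B_2v\|$.

Following [6], for $u\in L^1(0,T;U)$ we put

$$w_u(t)=\int_0^tS(t-\theta)Bu(\theta)d\theta,\qquad y_u(t)=-Aw_u(t)+\int_0^tS(t-\theta)\sigma Bu(\theta)d\theta .\tag{2.2}$$

We say that $u$ *has a solution* if $w_u(t)\in D(A)$ for almost every $t$. Then $y_u$ is measurable, being an a.e. limit of continuous functions. The system is *$L^p$-solvable*, $1\le p<\infty$, if every $u\in L^p(0,T;U)$ has a solution. It is *$C$-solvable* if every $u\in C([0,T];U)$ has one. No estimate is included in these definitions.

The smoothing hypothesis of [6] is

$$S(t)BU\subset D(A)\quad\text{and}\quad\|AS(t)B\|\le\gamma(t)\qquad\text{for }0<t\le T,\tag{2.3}$$

with $\gamma$ positive and integrable. It is the case $s=1$ of the following.

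*Assumption* IV$_s$. Condition (2.3) holds with $\int_0^Tt^{s-1}\gamma(t)^sdt<\infty$.

We also consider a weaker form.

*Assumption* IV$'_s$. $S(t)BU\subset D(A)$ for $t>0$, and $\int_0^Tt^{s-1}\|AS(t)Bv\|^sdt\le C\|v\|^s$ for $v\in U$.

Since $\|AS(t)Bv\|$ is nonincreasing up to a constant factor, each of these gives $\|AS(t)B\|\le C/t$. Hence they become weaker as $s$ increases.

Replacing $\sigma$ by $\sigma-\omega-1$ multiplies controllers and solutions by an exponential. Replacing $B$ afterwards by $B-A^{-1}\sigma B$ leaves $y_u$ unchanged. Neither step affects solvability or the two assumptions. In the proofs we may therefore suppose that

$$\|S(t)\|\le Me^{-t},\qquad y_u=-Aw_u .\tag{2.4}$$

Controllers are extended by zero, and $u\mapsto y_u$ commutes with translations to the right. We record three further properties.

(i) The controller $v\chi_{(a,\infty)}$ has the solution $(1-S(t-a))Bv$ for $t\ge a$. So step controllers have continuous solutions, which vanish at $0$.

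(ii) If $y_u(a)$ is defined, then

$$y_u(t)=S(t-a)y_u(a)+y_{u\chi_{(a,\infty)}}(t)\qquad\text{for }t\ge a,\tag{2.5}$$

each side being defined when the other is. Choosing such an $a$ in $(T/2,T)$, we see that solvability on $[0,T]$ implies solvability on $[0,3T/2]$. So it does not depend on $T$ (compare [1], Remarks 2.3).

(iii) If $u_n\to u$ in $L^1$ and $y_{u_n}$ converges in measure, then $u$ has a solution and $y_u$ is the limit, because $A$ is closed. The closed graph theorem for complete metrizable vector spaces therefore applies. If the system is $L^p$-solvable or $C$-solvable, then for each $\epsilon>0$ there is $K$ such that

$$|\{t\in(0,T):\|y_u(t)\|>K\}|\le\epsilon\tag{2.6}$$

for all $u$ in the unit ball of the corresponding space.

*Remark 1.* Any generator $A$ and any $e\in E\setminus D(A)$ define a system (2.1) with $U=X=\mathbb C$, $B_2=1$ and $Bv=ve$. Take $D(\sigma)=D(A)\oplus\mathbb Ce$, $\sigma(x+ve)=Ax$ and $\tau(x+ve)=v$. If instead $e\in D(A)$, then (1.1) is bounded from $L^1$ to $C([0,T];E)$. So the condition $e\notin D(A)$ holds automatically in the counterexamples below.

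**3. EXAMPLES.** The following two systems lie outside the class of [6], and their semigroups are not analytic.

*Transport.* Consider $y_t+y_x=0$ on $(0,1)$ with $y(t,0)=u(t)$, in $E=L^q(0,1)$, $2\le q<\infty$. Here $y_u(t,x)=u(t-x)$, so the system is $L^p$-solvable exactly when $p\ge q$. Thus solvability can depend on $p$. Theorem 3 shows that no $C$-solvable system on this space has a higher threshold.

*Diffusion with dispersion.* On the torus $\mathbb T^2$ let $P=\Delta-1-\partial_1^3$, and let the control act on the circle $\Gamma=\{x_1=0\}$:

$$y_t=Py+\delta'(x_1)u(t,x_2),\qquad E=L^2(\mathbb T^2),\quad U=H^{-1/2}(\Gamma).\tag{3.1}$$

To obtain the form (2.1), let $\sigma$ be the maximal realization of $P$ on $\mathbb T^2\setminus\Gamma$. Put $\tau y=\sigma y-Py$, give $X=PE$ the norm $\|P^{-1}\cdot\|$, and set $B_2v=\delta'\otimes v$, $B=-P^{-1}B_2$. The eigenvalues $-1-|k|^2+ik_1^3$ show that $S$ is not analytic. By Parseval's formula,

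$$\|AS(t)Bv\|^2=c\sum_{k\in\mathbb Z^2}k_1^2\,|\hat v(k_2)|^2e^{-2t(1+|k|^2)} .$$

Taking $v=e^{ik_2x_2}$ with $k_2\approx t^{-1/2}$ gives $\|AS(t)B\|\ge c/t$ for small $t$, so Barbu's assumption fails. On the other hand,

$$\|Bv\|^2+\int_0^\infty t\|AS(t)Bv\|^2dt\le C\sum_k\frac{k_1^2\,|\hat v(k_2)|^2}{(1+|k|^2)^2}\le C\|v\|_U^2 .$$

Thus IV$'_2$ holds, and Theorem 1(b) gives a solution for every summable controller.

**4. THE MAIN RESULTS.** The control space $U$ is arbitrary unless it is specified.

THEOREM 1. *Let $\|S(t)\|\le Me^{\omega t}$.*

(a) *If $E$ is superreflexive, there is $s>1$, depending only on $E$ and $M$, such that Assumption* IV$_s$ *implies $L^1$-solvability.*

(b) *If $E$ is $s$-smooth, $1<s\le2$, and $M=1$, then Assumption* IV$'_s$ *implies $L^1$-solvability.*

(c) *Every $L^1$-solvable system satisfies, for $\lambda>0$ and $1<p<\infty$,*

$$|\{t\in(0,T):\|y_u(t)\|>\lambda\}|\le C\lambda^{-1}\|u\|_1,\qquad\|y_u\|_p\le C_p\|u\|_p .\tag{4.1}$$

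*If $E$ is reflexive, it also satisfies* (2.3) *with $\gamma(t)=C/t$.*

*Remark 2.* The weak estimate in (4.1) cannot in general be made strong. Under (2.3), a bound $\|y_u\|_1\le C\|u\|_1$, applied to $u=h^{-1}v\chi_{(0,h)}$ with $h\to0$, gives IV$'_1$ by Fatou's lemma.

Call $\gamma$ *regular* if it is positive and nonincreasing and $\gamma(t)\le C\gamma(2t)$ for $0<t\le T/2$.

THEOREM 2. *In each of the following cases there is a system on $E$, with $U=\mathbb C$, which satisfies* (2.3) *and is not even $C$-solvable.*

(a) *$E=\ell^s$ with $1<s\le2$, $\gamma$ is regular, and $\int_0^Tt^{s-1}\gamma^sdt=\infty$.*

(b) *$E=L^2(0,1;F)$ with $F$ not superreflexive, $\gamma$ is regular, and $\int_0^T\gamma\,dt=\infty$.*

(c) *$E=\ell^2$ and $\gamma(t)=t^{-1}(\log(eT/t))^{-\alpha}$ with $0<\alpha<1$.*

*In* (a) *and* (b) *the semigroup consists of contractions.*

By (b), Barbu's assumption admits no weakening to another regular majorant in the class of all reflexive spaces. By (c), the exponent in Theorem 1(a) must depend on $M$, even in Hilbert space. The function $1/(t\log(eT/t))$ is regular and not integrable, and it satisfies the integral condition of IV$_s$ for every $s>1$. We thus obtain a characterization.

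COROLLARY. *A Banach space $F$ is superreflexive if and only if every system on $L^2(0,1;F)$ which satisfies* (2.3) *with $\gamma(t)=1/(t\log(eT/t))$ is $L^1$-solvable.*

The last theorem uses no form of Assumption IV.

THEOREM 3. (a) *If $E$ has cotype $q<\infty$ and the system is $C$-solvable, then for $q<p<\infty$ it is $L^p$-solvable and $\|y_u\|_p\le C_p\|u\|_p$.*

(b) *For every Banach space $F\ne\{0\}$ there is a system on $L^2(0,1;F)$, with $U=\mathbb C$, in which every bounded controller has a continuous solution, but which is not $L^p$-solvable for any $p<q_F$.*

*Remark 3.* The proofs of Theorems 1 and 3(a) use only formula (1.1), so they apply to any control operator with values in the extrapolation space of $A$. In the language of [1], every $L^\infty$-admissible control operator on a space of cotype $q$ is therefore $L^p$-$L^p$-admissible for $q<p<\infty$. It need not be $L^p$-admissible for any finite $p$ (see [10]). We assert nothing about the endpoint $p=q$.

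**5. PROOF OF THEOREM 1.** We begin with an inequality of Littlewood–Paley type. For inequalities of this kind for diffusion semigroups see [15]. Part (a) adapts the argument of Gurarii, Gurarii and James for bases (see [13]). Part (b) is a continuous form of the convexity argument for ergodic averages in [3].

LEMMA 1. *Let $\mathcal A$ generate a semigroup on $Z$ with $\|\mathcal S(t)\|\le Me^{-t}$. The inequality*

$$\|z\|^s\le C\int_0^\infty t^{s-1}\|\mathcal S(t)\mathcal Az\|^sdt,\qquad z\in D(\mathcal A),\tag{5.1}$$

*holds* (a) *for some $s=s(Z,M)>1$ if $Z$ is uniformly convex, and* (b) *for the given $s$ if $Z^*$ satisfies* (1.2) *and $M=1$.*

*Proof.* Put $R_t=(1-t\mathcal A)^{-1}$ and $Q_t=R_t(1-R_t)=-t\mathcal AR_t^2$. Then $\|R_t\|\le M$ and $R_t^2=\int_0^\infty\rho e^{-\rho}\mathcal S(t\rho)d\rho$. For $z\in D(\mathcal A^2)$ we have $\int_0^\infty t\,\mathcal S(t)\mathcal A^2z\,dt=z$, so Fubini's theorem gives

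$$c_0z=-\int_0^\infty Q_t\,\mathcal S(t)\mathcal Az\,dt,\qquad c_0=\int_0^\infty\frac{\rho e^{-\rho}}{(1+\rho)^2}d\rho .\tag{5.2}$$

By density (5.2) holds on $D(\mathcal A)$.

(b) Let $x\in Z^*$ and $x_t=R_t^*x$. Then $tx_t'=-Q_t^*x=R_t^*x_t-x_t$. Since $\|R_t^*x_t\|\le\|x_t\|$, inequality (1.2) yields

$$\|x_t+\tfrac t2x_t'\|^{s'}\le\|x_t\|^{s'}-c\|Q_t^*x\|^{s'} .$$

The function $h\mapsto\|x_t+hx_t'\|^{s'}$ is convex. So the right derivative of the locally Lipschitz function $\|x_t\|^{s'}$ is at most $-2c\,t^{-1}\|Q_t^*x\|^{s'}$. Hence

$$2c\int_0^\infty\|Q_t^*x\|^{s'}\frac{dt}t\le\|x\|^{s'} .$$

Pairing (5.2) with $x$ and using Hölder's inequality for $dt/t$, we get (5.1).

(a) For $j\in\mathbb Z$ let $a_j=\int_{2^j}^{2^{j+1}}\|\mathcal S(t)\mathcal Az\|dt$. Write the contribution of $(2^j,2^{j+1})$ to the right side of (5.2) as $a_je_j$, with $e_j=0$ if $a_j=0$. Put $L=(M+1)^3$, so that $\|e_j\|\le L$. The identities

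$$R_\rho Q_t=\frac t\rho(1-R_\rho)R_t^2,\qquad(1-R_\rho)Q_t=\frac\rho tR_\rho(1-R_t)^2$$

give

$$\sum_{j<i}\|R_{2^i}e_j\|\le2L,\qquad\sum_{j\ge i}\|(1-R_{2^i})e_j\|\le2L .\tag{5.3}$$

By uniform convexity there is $\kappa\in[3/2,2)$ such that $\|x+x'\|\le\kappa$ whenever $\|x\|,\|x'\|\le1$ and $\|x-x'\|\ge1/(4M)$. We claim that

$$\Big\|\sum_{j\in J}e_j\Big\|\le\Lambda_k:=16L\kappa^k\qquad\text{if }\operatorname{card}J\le2^k .$$

This is clear for $k=0$. If $\operatorname{card}J\le2^{k+1}$, choose $i$ so that each of $J\cap(-\infty,i)$ and $J\cap[i,\infty)$ has at most $2^k$ elements. The corresponding sums $x^-$ and $x^+$ have norms at most $\Lambda_k$ by induction. If $\|x^+\|\le\Lambda_k/2$, then $\|x^++x^-\|\le\frac32\Lambda_k$. Otherwise we use (5.3), which gives

$$\|R_{2^i}(x^+-x^-)-x^+\|\le4L\le\Lambda_k/4 .$$

Then $\|x^+-x^-\|\ge\Lambda_k/(4M)$, so $\|x^++x^-\|\le\kappa\Lambda_k$. This proves the claim.

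Thus $\|\sum_Je_j\|\le32L(\operatorname{card}J)^\beta$ with $\beta=\log_2\kappa<1$. Fix $1<s<1/\beta$ and normalize $z\neq0$ by $\sum a_j^s=1$. Then

$$c_0\|z\|=\Big\|\int_0^1\sum_{a_j>\lambda}e_j\,d\lambda\Big\|\le32L\int_0^1\lambda^{-s\beta}d\lambda<\infty .$$

By Hölder's inequality $\sum a_j^s$ does not exceed the integral in (5.1), and the lemma follows.

We now prove parts (a) and (b) of the theorem, assuming (2.4). By exponential decay, the assumptions extend from $(0,T]$ to $(0,\infty)$. In case (a) give $E$ a uniformly convex norm and put

$$p=2,\qquad N(x)=\sup_{t>0}\|S(t)x\|/\gamma(t).$$

In case (b) put

$$p=s,\qquad N(x)=\Big(\int_0^\infty t^{s-1}\|S(t)x\|^sdt\Big)^{1/s}.$$

In both cases $N:E\to[0,\infty]$ is a lower semicontinuous seminorm, and

$$N(S(t)x)\le MN(x),\qquad N(AS(t)Bv)\le C\|v\|\qquad\text{for }t>0.\tag{5.4}$$

Apply Lemma 1 on $Z=L^p(\mathbb R;E)$ to the semigroup $(\mathcal S(t)g)(\theta)=S(t)g(\theta-t)$. In case (a) this fixes $s$. In case (b), inequality (1.2) passes to $Z^*=L^{s'}(\mathbb R;E^*)$ by integration. For $g\in Z$ the convolution $z=S*g=\int_0^\infty\mathcal S(t)g\,dt$ satisfies $\mathcal Az=-g$. So (5.1) gives

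$$\|S*g\|_p\le C\Big(\int_0^\infty t^{s-1}\|S(t)g(\cdot)\|_p^s\,dt\Big)^{1/s}\le C\|N(g)\|_p .\tag{5.5}$$

The last step uses IV$_s$ in case (a) and Fubini's theorem in case (b).

To descend to $L^1$ we use a Calderón–Zygmund decomposition in which the semigroup replaces averaging, an idea found in [8]. Let $u$ be a step controller, let $\epsilon>0$, and put $\phi=-AS(\epsilon)Bu$ and $f=N(\phi)$. Then $S*\phi=S(\epsilon)y_u$, and $\|f\|_1\le C\|u\|_1$ by (5.4). Given $\lambda>0$, there are disjoint dyadic intervals $I$, with union $O$, such that

$$|O|\le\|f\|_1/\lambda,\qquad\int_If\le2\lambda|I|,\qquad f\le\lambda\ \text{ a.e. outside }O.$$

Let $I^+=I+|I|$ and define

$$g_I(t)=\frac{\chi_{I^+}(t)}{|I|}\int_IS(t-\theta)\phi(\theta)d\theta,\qquad g=\phi\chi_{\mathbb R\setminus O}+\sum_Ig_I .$$

The series converges in $L^1$. By the semigroup law $S*g_I=S*(\phi\chi_I)$ to the right of $I^+$, and both functions vanish to the left of $I$. Hence $S*g=S*\phi$ outside a set of measure at most $2|O|$.

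Put $\nu=\sum\chi_{I^+}$. If $\psi\ge0$ and $\mathcal M\psi$ is its uncentred maximal function, then $\int_{I^+}\psi\le2\int_I\mathcal M\psi$. Therefore $\int\nu\psi\le C|O|^{1/p}\|\psi\|_{p'}$, that is, $\|\nu\|_p^p\le C|O|$. Since $\|g\|\le\|\phi\|+M\|\phi\|_\infty\nu$, we have $g\in Z$. By (5.4) and Jensen's inequality,

$$N(g)\le f\chi_{\mathbb R\setminus O}+2M\lambda\nu,\qquad\text{so}\qquad\|N(g)\|_p^p\le C\lambda^{p-1}\|f\|_1 .$$

Chebyshev's inequality and (5.5) now give

$$|\{\|S(\epsilon)y_u\|>\lambda\}|\le2|O|+\lambda^{-p}\|S*g\|_p^p\le C\lambda^{-1}\|u\|_1 .$$

Letting $\epsilon\to0$, we get the first estimate of (4.1) for step controllers. By density and property (iii) the system is $L^1$-solvable.

For part (c), and again for Theorem 3, we must convert existence into estimates. The use of translates with random signs comes from Stein [19]. The rearranged good-$\lambda$ inequality is modelled on [4].

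LEMMA 2. *Let $E$ be any Banach space. If the system is $L^r$-solvable, $1\le r<\infty$, then $u\mapsto y_u$ is of weak type $(r,r)$ and is bounded on $L^p$ for $r<p<\infty$. If the system is $C$-solvable, then $\|y_u\|_p\le C_p\|u\|_\infty$ for all step controllers and all $p<\infty$.*

*Proof.* Put $r=\infty$ in the second case. By density and (iii) it is enough to treat step controllers. Passing to the equivalent norm $\sup_t\|S(t)x\|$, we may suppose that $\|S(t)\|\le1$. Write $[u]_I=(|I|^{-1}\int_I\|u\|^r)^{1/r}$, with the supremum if $r=\infty$.

There is $K$ such that (2.6) holds with $\epsilon=T/16$ for all step controllers with $[u]_{(0,T)}\le1$. For $r=\infty$ this follows by applying (2.6) to the continuous controllers $h^{-1}\int_0^hu(\cdot-a)da$, whose solutions tend uniformly to $y_u$.

We first localize this estimate. If $I\subset(0,T)$ is an interval and $[u]_I\le1$, then

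$$m:=|\{t\in I:\|y_{u\chi_I}(t)\|>K\}|\le|I|/4 .\tag{5.6}$$

Indeed, let $n=\lfloor T/|I|\rfloor$, and let $u_1,\dots,u_n$ be translates of $u\chi_I$ to disjoint subintervals of $(0,T)$. Every sum $\tilde u=\sum\pm u_k$ has $[\tilde u]_{(0,T)}\le1$. Changing the $k$-th sign changes $y_{\tilde u}(t)$ by $\pm2y_{u_k}(t)$. So wherever $\|y_{u_k}(t)\|>K$, we have $\|y_{\tilde u}(t)\|>K$ for at least half of the choices of signs. Averaging gives $nm/2\le T/16\le n|I|/8$, which is (5.6).

Now let $u\ne0$, and let $y^*$ and $u^*$ be the decreasing rearrangements of $\|y_u\|$ and $\|u\|$ on $(0,T)$, extended by zero. Put $H(\rho)=[u^*]_{(0,\rho)}$. Fix $\rho>0$ and set $\lambda=y^*(2\rho)$ and $\delta=4H(2\rho)$.

The open set $\{t\in(0,T):\|y_u(t)\|>\lambda\}$ has measure at most $2\rho$. At the left end of each component $I$ we have $\|y_u\|\le\lambda$. By (2.5),

$$\|y_u\|\le\lambda+\|y_{u\chi_I}\|\qquad\text{on }I .$$

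The components with $[u]_I>\delta$ have total length at most $2\rho\,\delta^{-r}H(2\rho)^r\le\rho/2$, and there are none if $r=\infty$. By (5.6), the inequality $\|y_u\|>\lambda+K\delta$ holds on at most a quarter of every other component. Altogether it holds on a set of measure at most $\rho$. This means that $y^*(\rho)\le y^*(2\rho)+4KH(2\rho)$, and iteration gives

$$y^*(\rho)\le4K\sum_{k\ge1,\ 2^k\rho<2T}H(2^k\rho).\tag{5.7}$$

For $r=\infty$ we obtain $y^*(\rho)\le4K\|u\|_\infty\log_2(2T/\rho)$ on $(0,T)$, which gives the assertion. For $r<\infty$ the bound $H(\rho)\le\rho^{-1/r}\|u\|_r$ gives the weak type. For $p>r$, Hardy's inequality gives $\|H(2^k\cdot)\|_p\le C2^{-k/p}\|u\|_p$, and summation in (5.7) proves the lemma.

With $r=1$ the lemma gives (4.1). For the last assertion of the theorem take $u=h^{-1}v\chi_{(0,h)}$ with $0<h\le t/2$. By (i), for $t/2\le\theta\le t$,

$$h^{-1}(1-S(h))S(t)Bv=S(t+h-\theta)\,y_u(\theta).$$

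By the weak estimate, some such $\theta$ satisfies $\|y_u(\theta)\|\le C\|v\|/t$. So the difference quotients on the left are bounded by $C\|v\|/t$. If $E$ is reflexive, they converge weakly along a sequence $h\to0$. They are the images under $-A$ of $h^{-1}\int_0^hS(t+a)Bv\,da$, and the graph of $A$ is weakly closed. Hence $S(t)Bv\in D(A)$ and $\|AS(t)Bv\|\le C\|v\|/t$. Theorem 1 is proved.

**6. PROOF OF THEOREM 2.** After a change of time scale, $T=1$. The generators will be multipliers with respect to a chain of projections, a device used in [5].

For each $n$ we choose a space $Z_n$ and projections $0=P_0,P_1,\dots,P_n=1$ with $P_kP_l=P_{\min(k,l)}$ and $\|P_k\|\le M$. We also choose unit vectors $d_k$ in the range of $\Delta_k=P_k-P_{k-1}$. Below, $a_k\ge0$ are arbitrary.

In case (a) take $Z_n=\ell_n^s$ with its standard basis. Then $M=1$ and $\|\sum a_kd_k\|=(\sum a_k^s)^{1/s}$.

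In case (b) put $s=1$ and $Z_n=L^2(0,1;F)$. For $0<k<n$ let $P_k$ be the conditional expectation given $\varepsilon_1,\dots,\varepsilon_k$, so that $M=1$. Write the increments of the martingale in 2° as $\varepsilon_k\xi_k$, where $\xi_k$ depends on $\varepsilon_1,\dots,\varepsilon_{k-1}$. Choose unit vectors $x_k\in F$, depending on the same variables, with $\operatorname{Re}\langle x_k,\xi_k\rangle\ge\delta/2$, and put $d_k=\varepsilon_kx_k$. Pairing with $\mu_n$ gives $\|\sum a_kd_k\|\ge\frac\delta2\sum a_k$.

In case (c) fix $\kappa\in(0,1)$ with $(1+\kappa)/2>\alpha$. Let $Z_n$ be spanned by the normalized exponentials $d_k=c\,e^{ikx}$, $1\le k\le n$, in $L^2((-\pi,\pi),|x|^{-\kappa}dx)$. The partial sum projections are uniformly bounded, since the weight satisfies the $A_2$ condition [11]. Integration over $|x|\le1/n$ gives $\|\sum a_kd_k\|\ge c\,n^{(\kappa-1)/2}\sum a_k$.

Next we choose numbers $\beta_j\ge0$ and successive finite blocks $J_m$ of nonnegative integers. For each $m$ we take a copy $E_m$ of $Z_n$ with $n=\operatorname{card}J_m$, and label its $\Delta_j$ and $d_j$ by $j\in J_m$ in increasing order. We require that

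$$\sum_j\beta_je^{-2^jt}\le C\gamma(t)\quad(0<t\le1),\qquad\|z_m\|\to\infty,\quad\text{where }z_m=\sum_{j\in J_m}2^{-j}\beta_jd_j .\tag{6.1}$$

In cases (a) and (b) put $g_j=\gamma(2^{-j})$ for $j\ge0$, $g_{-1}=0$ and $\beta_j=g_j-g_{j-1}$. For $2^{-k-1}<t\le2^{-k}$, regularity bounds the first sum in (6.1) by

$$g_k+g_k\sum_{l\ge1}C^le^{-2^{l-1}}\le C'\gamma(t).$$

The sequence $(2^{-j}g_j)$ is not in $\ell^s$, and it is the convolution of $(2^{-j}\beta_j)$ with $(2^{-j})$. Hence $(2^{-j}\beta_j)\notin\ell^s$, and sufficiently long blocks give $\|z_m\|\to\infty$.

In case (c) take $\beta_j=2^jj^{-\alpha}$ for $j\ge1$ and $J_m=[2^m,2^{m+1})$. The first sum in (6.1) is then comparable to its term with $2^j\approx1/t$. Moreover $\|z_m\|\ge c\,2^{m((1+\kappa)/2-\alpha)}$, so (6.1) holds again.

On $E_m$ define

$$A_m=i\eta_m-\sum_{j\in J_m}2^j\Delta_j,\qquad b_m=\sum_{j\in J_m}\beta_jd_j,\qquad e_m=-A_m^{-1}b_m,$$

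with $\eta_m>0$ so large that $\|e_m\|\le2^{-m}$. Summation by parts writes $\sum e^{-2^jt}\Delta_j$ as a combination of the $P_j$ with nonnegative coefficients. It gives

$$\|e^{tA_m}\|\le M\exp(-t\,2^{\min J_m}).\tag{6.2}$$

Let $E$ be the $\ell^s$-sum of the $E_m$ in case (a), and their $\ell^2$-sum otherwise. It is isometric to the space named in the theorem. Let $A=\bigoplus A_m$ with its maximal domain, put $e=(e_m)$, and form the system of Remark 1. Since

$$\sum_m\|A_me^{tA_m}e_m\|\le\sum_j\beta_je^{-2^jt},$$

condition (2.3) holds with $C\gamma$. The constant can be removed at the end by scaling $e$.

For the controller $u_m(t)=e^{i\eta_mt}$, the $m$-th component of the solution is

$$(e^{i\eta_mt}-e^{tA_m})(i\eta_m-A_m)^{-1}b_m=(e^{i\eta_mt}-e^{tA_m})z_m .$$

By (6.1) and (6.2) its norm tends to infinity for every $t>0$, whereas $\|u_m\|_\infty=1$. So (2.6) fails, and the system is not $C$-solvable.

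**7. PROOF OF THEOREM 3.** (a) For finite-dimensional $U$ one could use Maurey's theorem that operators from $C(K)$ into a space of cotype $q$ are $p$-summing for $p>q$ (see [7]). For general $U$ we use translation invariance directly.

Let $v_1,\dots,v_n$ be step controllers on $(0,T)$, bounded by $1$ and with disjoint supports. Every sum $\sum\pm v_k$ is bounded by $1$. Integrating the cotype inequality in time and applying Lemma 2, we get

$$\sum_k\|y_{v_k}\|_q^q\le C,\tag{7.1}$$

with $C$ independent of $n$.

Put $\ell=T/2$. Let $u$ be a step controller, bounded by $1$, which vanishes outside a finite union of intervals $G\subset(0,\ell)$ of positive measure. We claim that

$$\|y_u\|_{L^q(0,\ell;E)}\le C|G|^{1/q}.\tag{7.2}$$

Let $n=\lceil\ell/(2|G|)\rceil$. We choose $a_1,\dots,a_n\in(0,\ell)$ successively. The set $W_k=\bigcup_{i<k}(G+a_i)$ has measure at most $\ell/2$, so

$$\int_0^\ell|(G+a)\cap W_k|\,da\le|G|\,|W_k|\le\ell|G|/2 .$$

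Hence $a_k$ can be chosen so that $G_k=G\cap(W_k-a_k)$ has measure at most $|G|/2$.

The controllers $v_k=(u\chi_{G\setminus G_k})(\cdot-a_k)$ are carried by the disjoint subsets $(G+a_k)\setminus W_k$ of $(0,T)$. By (7.1), one of them satisfies $\|y_{v_k}\|_q^q\le C/n\le C'|G|$. Translating it back, we have found a finite union of intervals $G'\subset G$ with

$$|G'|\le|G|/2,\qquad\|y_{u\chi_{G\setminus G'}}\|_{L^q(0,\ell;E)}\le C|G|^{1/q}.$$

Repeat the construction with $u\chi_{G'}$ and $G'$, and so on, stopping if a null set is reached. This writes $u$ as a series converging in $L^1$, whose $i$-th term has a solution of norm at most $C(2^{-i}|G|)^{1/q}$. Property (iii) now gives (7.2).

Let $q<r<p$, and let $u$ be a step controller on $(0,\ell)$ with $\|u\|_r\le1$. Split it along the set $\{\|u\|\le1\}$ and the sets $\{2^j<\|u\|\le2^{j+1}\}$, $j\ge0$. The latter have measure at most $2^{-jr}$, so (7.2) gives

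$$\|y_u\|_{L^q(0,\ell;E)}\le C+C\sum_{j\ge0}2^{j(1-r/q)}\le C_r .$$

By density and (iii) the system is $L^r$-solvable on $[0,\ell]$, and by (ii) also on $[0,T]$. Lemma 2 then gives boundedness on $L^p$.

(b) Again let $T=1$. Put $Y=L^2(0,1;F)$, and for $n=2^m$ let $d_k=\varepsilon_kx_k\in Y$, with $x_k$ as in (1.3). These are unit vectors. By the contraction principle,

$$\Big\|\sum c_kd_k\Big\|\le4n^{1/q_F}\max|c_k| .\tag{7.3}$$

On $E_m=L^2(\mathbb R/\mathbb Z;Y)$ let $A_m$ generate the semigroup $S_m(t)x=e^{-t}x(\cdot-t)$. Put $\rho_m=m^{-2}n^{-1/q_F}$, and let $b_m\in E_m$ equal $\rho_m\,n\,d_k$ on the cell $[(k-1)/n,k/n)$. Define

$$y_u^m(t)=\int_0^tS_m(t-\theta)b_m\,u(\theta)\,d\theta,\qquad0\le t\le1 .$$

At each point of the circle, $y_u^m(t)$ has the form $\rho_m\sum c_kd_k$ with $|c_k|\le\|u\|_\infty$. By (7.3),

$$\|y_u^m(t)\|\le4m^{-2}\|u\|_\infty .\tag{7.4}$$

Taking $u=1$, we see that $e_m=-A_m^{-1}b_m=\sum_{l\ge0}S_m(l)y_1^m(1)$ has norm at most $Cm^{-2}$.

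Let $E$ be the $\ell^2$-sum of the $E_m$, which is isometric to $L^2(0,1;F)$. Form the system of Remark 1 with $A=\bigoplus A_m$ and $e=(e_m)$. Its solution is $y_u=(y_u^m)_m$. By (7.4) this is continuous for every bounded $u$.

Finally let $p<q_F$ and $u_m=n^{1/p}\chi_{(0,1/(2n))}$, so that $\|u_m\|_p\le1$. Let $1/(2n)\le t\le1$. For half of the points $x$ of the circle, the arc $x-t+(0,1/(2n))$ lies in a single cell. At these points $y^m_{u_m}(t)$ has norm at least $\rho_mn^{1/p}/6$. Therefore

$$\|y_{u_m}(t)\|\ge c\,m^{-2}\,2^{m(1/p-1/q_F)} .$$

Thus $\|y_{u_m}(t)\|\to\infty$ for every $t\in(0,1]$. So (2.6) fails, and the system is not $L^p$-solvable. This proves Theorem 3.
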